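# Compressive Sensing of Sparse Tensors from a Few Mode-Wise Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive sensing recovers an $s$-sparse vector from about $s\log n$ linear measurements. A tensor of order $d$ and side $n$ is more conveniently measured with one small matrix per mode and decoded mode by mode. A single sketch of this kind, however, needs about $(s\log n)^d$ measurements to handle every $s$-sparse tensor stably. We show that a few sketches of different shapes remove the exponent. Fix $d\ge2$ and put $P=(\log s)^{d-1}\log n$. We construct $O(P)$ nonadaptive sketches with $0/1$ factors and $O(sP)$ measurements in total. From them, every tensor is recovered with $\ell_1$ error at most a constant times its best $s$-term error. Recovery is robust to noise and can be done by basis pursuit, or by a geometrically convergent mode-by-mode iteration costing $O(sn\log^d n)$ operations per pass. We also prove matching lower bounds for arbitrary factors and decoders. For fixed $0<\beta<1$ and large $s\le n^{d(1-\beta)}$, the optimal number of measurements with $R$ sketches is $\Theta(sP^d/R^{d-1})$ whenever $(\log s)^{d-1}\le R\le P$. For fixed $R$ and large $s\le n^{1-\beta}$, it is $\Theta(s^{\alpha}\log^d n)$, where $\alpha$ solves a covering problem and equals $1+1/R$ for matrices. The stable designs are random and their constants are large. For Gaussian factors we prove only exact recovery of exactly sparse tensors.

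## I. Introduction

Compressive sensing (CS) reconstructs a sparse vector from a number of linear measurements that exceeds its sparsity only by a logarithmic factor [1], [2]. One matrix works for all vectors at once, and the error on a compressible vector is comparable to its best sparse approximation error [3], [4]. Images, video and array data are tensors, though. After vectorization, both the sensing matrix and the recovery problem become very large.

Mode-wise sampling avoids the large matrix by compressing each mode separately. Kronecker compressive sensing (KCS) [5] decodes the result as one long vector. The generalized tensor compressive sensing (GTCS) of Friedland, Li and Schonfeld [6] decodes it one fiber at a time. GTCS uses about $(s\log n)^d$ measurements, and its authors name the compression ratio as its main disadvantage. They remark that the bound treats every fiber as if it held all $s$ nonzero entries. A better decoder cannot remove this loss. A Kronecker product is no better than its worst factor [5], [7], so the nearly linear count quoted in [6] for KCS cannot hold for all $s$-sparse tensors.

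Later work obtains smaller sketches by restricting the support, for example to matrices with sparse rows and columns [8] or to hierarchical patterns [9], [10]. At the other extreme, independent rank-one sign measurements handle all supports with $s\operatorname{polylog} n$ samples [4, Ch. 12]. There every sample is a separate sketch, and the mode-by-mode structure of GTCS is lost.

A second line of work combines product constructions of different shapes. This is Smolyak's hyperbolic cross [11]. Its algebraic forms appear in generalized concatenated and hyperbolic codes [12], [13], and in multivariate Prony methods [14], which do not address stability. For $d=2$, related ideas are used in sparse matrix multiplication. Bennett et al. [15] process columns in order of increasing sparsity, and Graia [16] gives an optimal deterministic algorithm. Bringmann, Fischer and Nakos [17] recover the large entries of a matrix from two-sided queries. These three papers concern matrices and running times up to lower-order factors.

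We ask how many measurements are needed to recover *all* tensors stably when $R$ mode-wise sketches are allowed, and whether a mode-by-mode decoder can attain that number. We call the resulting scheme hyperbolic tensor compressive sensing (HTCS). The order $d$ is fixed throughout, and $P=(\log s)^{d-1}\log n$.

- With the factors and the one-fiber programs of GTCS, $O(s\log^{d-1}s\,\log^dn)$ measurements recover every $s$-sparse tensor exactly (Theorem III.1). This part adapts the doubling idea of [12], [15].
- With hashed factors, $O(sP)$ measurements in $O(P)$ sketches give a uniform $\ell_1/\ell_1$ guarantee with noise (Theorem III.2). A fast mode-by-mode decoder needs no further measurements (Theorem III.6). Extra logarithmic factors give the $\ell_2/\ell_1$ guarantee for noiseless basis pursuit (Theorem III.7).
- For large $s\le n^{d(1-\beta)}$ with $\beta>0$ fixed, every stable design with $O(P)$ sketches needs $\Omega(sP)$ measurements. Theorem IV.1 gives the trade-off with $R$ up to constants, for $(\log s)^{d-1}\le R\le P$, and for fixed $R$ when $s\le n^{1-\beta}$.

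To our knowledge, these are the first matching upper and lower bounds for stable recovery from several mode-wise sketches. The main new tool is an isolation lemma in which different indices are hashed at different resolutions, subject to a Kraft inequality. It can be applied successively in all modes without a logarithmic loss. It builds on sparse recovery with expanders [18], [19] and on hash families that expand at every scale [20], [21].

Section II fixes notation. Section III presents the designs and decoders, Section IV proves their optimality, and Section V lists what remains open.

## II. Background

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. Throughout, $d\ge 2$, $n\ge2$ and $2\le s\le n^d$. Implied constants may depend on $d$. For a vector $\ell$ with nonnegative entries, $|\ell|$ is the sum of its entries.

### A. Multilinear algebra

A tensor $\mathcal X$ is a real function on $[n]^d$. Unequal sides are covered in the upper bounds by padding with zeros. Norms are entrywise, and $\mathcal X_S$ is the restriction of $\mathcal X$ to a set $S$, extended by zero. The $i$th *slice* is the tensor of order $d-1$ obtained by fixing the first index at $i$.

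**Definition (sketch and design).** A *mode-wise sketch* with factors $U_j\in\mathbb R^{m_j\times n}$ is the map
$$(\mathcal X\times_1U_1\cdots\times_dU_d)(b)=\sum_{x\in[n]^d}\mathcal X(x)\prod_{j=1}^dU_j(b_j,x_j).$$
It makes $m_1\cdots m_d$ measurements. A *design* is a list of sketches, fixed before the tensor is seen.

### B. Compressive sensing

Let $\sigma_s(\mathcal X)$ be the $\ell_1$ distance from $\mathcal X$ to the $s$-sparse tensors. We use the same notation for vectors.

A matrix $U$ has the null space property NSP$_k$ if $\|w_S\|_1<\|w_{S^c}\|_1$ for every nonzero $w\in\ker U$ and every $|S|\le k$. In that case every $k$-sparse $x$ is the unique solution of
$$\min\{\|z\|_1:Uz=Ux\}.\tag{1}$$
A Gaussian matrix with $m\ge C(k\ln(en/k)+\ln(2/\xi))$ rows has NSP$_k$ with probability at least $1-\xi$ [4, Ch. 9].

**Definition (stable design).** A design $\Phi$ is *$(s,C_0)$-stable* if some map $\Delta$ satisfies
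$$\|\mathcal X-\Delta(\Phi\mathcal X)\|_1\le C_0\,\sigma_s(\mathcal X)\quad\text{for all }\mathcal X.\tag{2}$$
This is $\ell_1$ instance optimality [3]. It includes exact recovery of all $s$-sparse tensors.

## III. Hyperbolic Tensor Compressive Sensing

### A. HTCS with serial recovery

Consider first an $s$-sparse matrix. At most $s/t$ of its rows have more than $t$ nonzero entries. Once the lighter rows are known, the remaining ones can be separated by a factor designed for sparsity $s/t$. So the two factors of a sketch never need to be large at the same time. The same reasoning applies to slices.

**Theorem III.1.** *Let $s$ be a power of two. For each mode $j$ and each power of two $k\le2s$, let $U_j^{(k)}$ have NSP$_k$. Take the sketches with factors $U_1^{(k_1)},\dots,U_d^{(k_d)}$ for all such $k_j$ with*
$$k_1\cdots k_d=2^{d-1}s,$$
*and let $M$ be their total size. Then every $s$-sparse tensor can be recovered by solving at most $dM$ programs of the form (1), each in $\mathbb R^n$.*

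*Proof.* We use induction on the order, allowing order 1 and sparsity 1. Order 1 is (1). So that the procedure is defined on all inputs, we let it return zero if a program is infeasible, if the bound on nonzero rows below fails, or if its answer is not sparse enough.

Start with $\hat{\mathcal X}=0$ and run stages $t=1,2,4,\dots,s$. Before stage $t$, all slices of $\hat{\mathcal X}$ will be $t$-sparse, and every slice of $\mathcal X$ with at most $t/2$ nonzero entries will be correct. This holds for $t=1$. It implies that at most $2s/t$ slices are wrong.

Let $\Psi_t$ be the design of order $d-1$ for sparsity $t$ in modes $2,\dots,d$, and let $M_t$ be its size. The matrix $Z$ with rows $\Psi_t(\mathcal X_i-\hat{\mathcal X}_i)$ has at most $2s/t$ nonzero rows. The data determine $U_1^{(2s/t)}Z$, so (1) recovers each column of $Z$.

For each nonzero row $i$ we now know $\Psi_t\mathcal X_i$. Apply the procedure of order $d-1$ to it, and replace $\hat{\mathcal X}_i$ by the output. This is correct if $\mathcal X_i$ is $t$-sparse. If row $i$ is zero and $\mathcal X_i$ is $t$-sparse, then $\hat{\mathcal X}_i$ is already correct, because $\Psi_t$ is injective on $t$-sparse tensors. The invariant is preserved, and after stage $s$ all slices are correct.

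The factor $U_1^{(2s/t)}$ has $m\ge\min\{2s/t,n\}$ rows. Stage $t$ therefore solves at most $M_t+m(d-1)M_t\le d\,mM_t$ programs. Summing over $t$ gives at most $dM$. ∎

In particular, let $U_j^{(k)}$ consist of the first $\min\{n,\lceil Ck\ln n\rceil\}$ rows of one Gaussian matrix $U_j$. For large $C$ the hypothesis holds with probability at least $1-1/n$. The decoder then reads only $O(s\log^{d-1}s\,\log^dn)$ entries of the GTCS measurement tensor $\mathcal X\times_1U_1\cdots\times_dU_d$.

### B. HTCS with hashed factors

The serial procedure gives no useful control of errors from one stage to the next. For stable recovery we use other factors. Set
$$\eta=\frac1{72d},\qquad\epsilon=\frac\eta6,\qquad\kappa=\frac\epsilon8,\qquad\theta=\frac{\kappa\epsilon}6,\qquad L=\Big\lceil\log(2s)+d\log\frac2\theta\Big\rceil .$$
Let $D$ be the least odd integer that is at least $(3/\epsilon)\ln n$.

For each *seed* $y\in[D]$, take a function $h_y:[n]\to\{0,1\}^L$, and write $h_y^a$ for its first $a$ bits. We require expansion at every resolution:
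$$\sum_{y=1}^D|h_y^a(T)|\ge(1-\epsilon)D|T|\qquad\text{whenever }0\le a\le L\text{ and }|T|\le\kappa2^a.\tag{3}$$

Independent uniformly random functions satisfy (3) with probability at least $1-1/n$. To see this, fix $T$ of size $t$. It suffices to treat the least admissible $a$. Reveal the $Dt$ values one at a time. Each repeats an earlier value for the same seed with conditional probability at most $\kappa$. Hence $\epsilon Dt$ or more repeats occur with probability at most $(e\kappa/\epsilon)^{\epsilon Dt}\le n^{-3t}$. A union bound gives $\sum_{t\ge1}n^{-2t}\le1/n$.

For a tuple $\mathbf b=(b_1,\dots,b_d)$ of binary strings of total length $L$, define
$$B_y(\mathbf b)=\{u\in[n]^d:\ b_j\text{ is a prefix of }h_y(u_j)\text{ for all }j\},\qquad(\Phi\mathcal X)_y(\mathbf b)=\sum_{u\in B_y(\mathbf b)}\mathcal X(u).$$
Let $H_y^a\in\{0,1\}^{2^a\times n}$ be the incidence matrix of $h_y^a$. For a fixed seed $y$ and fixed string lengths $\ell=(\ell_1,\dots,\ell_d)$, these measurements form the sketch with factors $H_y^{\ell_1},\dots,H_y^{\ell_d}$. The same seed is used in every mode.

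Thus $\Phi$ consists of $D\binom{L+d-1}{d-1}=O(P)$ sketches, each of size $2^L=O(s)$. We measure data and noise in the norm
$$\|E\|=\frac1D\sum_{y,\mathbf b}|E_y(\mathbf b)|.$$

**Theorem III.2.** *Assume (3). Let $\mathcal X$ be any tensor, and let $\mathcal Y=\Phi\mathcal X+E$ with $\|E\|\le\rho$. Every minimizer $\mathcal X^\star$ of $\|\mathcal Z\|_1$ subject to $\|\Phi\mathcal Z-\mathcal Y\|\le\rho$ satisfies*
$$\|\mathcal X-\mathcal X^\star\|_1\le3\sigma_s(\mathcal X)+18\rho .$$

For a matrix, the idea is as follows. A row holding a fraction $p$ of the support is hashed into about $1/p$ cells. Its entries are then hashed into about $ps$ cells. Different rows use different resolutions, and we must isolate all of them simultaneously. The next lemma does this. Two strings are *incomparable* if neither is a prefix of the other.

**Lemma III.3 (isolation).** *Assume (3). Let $T\subseteq[n]$ and $\lambda:T\to\{0,\dots,L\}$ satisfy $\sum_{i\in T}2^{-\lambda(i)}\le\theta$. Put $c_y(i)=h_y^{\lambda(i)}(i)$. There are sets $G_i\subseteq[D]$, for $i\in T$, with the following properties.*

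1. *$|G_i|\ge(1-\eta)D$.*
2. *If $i\ne i'$ and $y\in G_i\cap G_{i'}$, then $c_y(i)$ and $c_y(i')$ are incomparable.*
3. *For each $u\in[n]$, there are at most $\eta D$ seeds $y$ for which $c_y(i)$ is a prefix of $h_y(u)$ for some $i\in T\setminus\{u\}$ with $y\in G_i$.*

*Proof.* We build a list of distinct indices $v$, each with a level $\nu(v)$. Say that $v$ *covers* $u$ at seed $y$ if $h_y^{\nu(v)}(v)$ is a prefix of $h_y(u)$.

Run rounds $a=0,\dots,L$. In round $a$, first append every unlisted $i\in T$ with $\lambda(i)=a$. Then, as long as some unlisted index is covered by listed indices at more than $4\epsilon D$ seeds, append it and call it *extra*. All indices appended in round $a$ receive level $a$. At the end, $T$ is contained in the list and $\nu\le\lambda$ on $T$.

*The list is short.* Let $t_a=|\{i\in T:\lambda(i)\le a\}|$, so that $t_a\le\theta2^a$. We claim that at most $t_a$ extra indices have been appended by the end of round $a$.

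Otherwise, stop at the first violation, say in round $a$. There are then $t_a+1$ extra indices. Also $t_a\ge1$, since an empty list covers nothing. The current list $Z$ has size $z\le2t_a+1\le3t_a$.

For every $a'\ge0$, at most $3t_{a'}$ members of $Z$ have level at most $a'$. Using $2^{-k}=\sum_{a'\ge k}2^{-a'-1}$, we get
$$\sum_{v\in Z}2^{-\nu(v)}\le3\sum_{a'\ge0}2^{-a'-1}t_{a'}\le3\theta .$$

Let $k$ be least with $z\le\kappa2^k$. Then $k\le a$ and $2^k<2z/\kappa$. Count the pairs $(u,y)$ in which $u$ is extra and is covered at $y$ by an earlier index. There are more than $4\epsilon D(t_a+1)$ such pairs. They are of two kinds.

- The string $h_y^k(u)$ equals $h_y^k(v)$ for an earlier $v$. By (3), there are at most $\epsilon Dz$ such pairs.
- Otherwise the covering index has level less than $k$. For fixed $y$, the strings $h_y^k(u)$ of this kind are distinct. Each extends one of the strings $h_y^{\nu(v)}(v)$ with $\nu(v)<k$. So there are at most $3\theta2^kD\le\epsilon Dz$ such pairs.

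Hence $4(t_a+1)<2z\le4t_a+2$, a contradiction. The claim follows. In particular, at most $2t_a\le\kappa2^a$ indices have level $a$.

*Choosing the seeds.* Let $Z'$ be a nonempty set of indices of level $a$. By (3), at least $(1-2\epsilon)D|Z'|$ pairs $(v,y)$ with $v\in Z'$ have a string $h_y^a(v)$ shared with no other member of $Z'$. So some member shares its string at no more than $2\epsilon D$ seeds. Put that member last and repeat. Reorder every level in this way.

An index $v$ of level $a$ was unlisted at the end of all earlier rounds. Indices of lower level therefore cover it at no more than $4\epsilon D$ seeds. Its predecessors of the same level cover it at no more than $2\epsilon D$ seeds. Let $G_v$ be the set of seeds at which no predecessor covers $v$. Since $\eta=6\epsilon$, property 1 holds.

Levels do not decrease along the list. So for distinct listed $v,v'$ and $y\in G_v\cap G_{v'}$, the strings $h_y^{\nu(v)}(v)$ and $h_y^{\nu(v')}(v')$ are incomparable. Their extensions are incomparable too, which gives property 2.

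For property 3, an unlisted $u$ is covered at no more than $4\epsilon D$ seeds. If $u$ is listed, the incomparability just proved shows that every seed counted in property 3 lies outside $G_u$. ∎

We now pass to tensors. The *stems* of a set $S\subseteq[n]^d$ are the initial segments $(x_1,\dots,x_j)$ of its elements, for $0\le j\le d$. Write $S_p$ for the elements of $S$ with stem $p$.

**Definition (labeling).** A *labeling* of $S$ assigns an integer level $\lambda(p)\ge0$ to each nonempty stem. The $d$ levels along each $x\in S$ must add up to $L$. For each stem $p$ of length less than $d$, its children $(p,i)$ must satisfy
$$\sum_i2^{-\lambda(p,i)}\le\theta .\tag{4}$$

**Lemma III.4.** *Every set $S$ with $|S|\le2s$ has a labeling.*

*Proof.* Use the Shannon code lengths
$$\lambda(p,i)=\Big\lceil\log\frac{|S_p|}{\theta\,|S_{(p,i)}|}\Big\rceil .$$
They satisfy (4). Along any $x\in S$ the logarithms telescope, so the levels add up to at most $\log|S|+d\log(2/\theta)\le L$. Increase the last level until the sum is $L$. This preserves (4). ∎

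For a stem $p=(x_1,\dots,x_j)$ of a labeled set, let $c_y(p)$ be the tuple of strings $h_y^{\lambda(x_1,\dots,x_k)}(x_k)$ for $k\le j$. Apply Lemma III.3 to the children of every stem. This gives a set $G_q$ for each nonempty stem $q$.

Let $G(p)$ be the intersection of the sets $G_q$ over the nonempty initial segments $q$ of $p$, with $G(\emptyset)=[D]$. Then
$$|G(p)|\ge(1-d\eta)D\ge3D/4.$$

**Lemma III.5 (estimation).** *Assume (3). Let $\mathcal Y=\Phi\mathcal W+E$, and put $\delta=d\eta\|\mathcal W\|_1+\|E\|$. For a labeled set $S$ and $x\in S$, define*
$$\hat w(x)=\operatorname{median}_y\mathcal Y_y(c_y(x)),\qquad e_y(x)=|E_y(c_y(x))|+\sum_{u\in B_y(c_y(x))\setminus\{x\}}|\mathcal W(u)| .$$
*Then*
$$\frac1D\sum_{x\in S}\sum_{y\in G(x)}e_y(x)\le\delta\qquad\text{and}\qquad\sum_{x\in S}|\hat w(x)-\mathcal W(x)|\le4\delta .\tag{5}$$

*Proof.* Let $x\ne x'$ be in $S$, and let $y\in G(x)\cap G(x')$. At the first mode where $x$ and $x'$ differ, their strings are incomparable by property 2. So $c_y(x)\ne c_y(x')$, and the two boxes are disjoint. The noise terms therefore contribute at most $\|E\|$ to the first sum.

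Fix $u\in[n]^d$. Count the pairs $(x,y)$ with $x\ne u$, $y\in G(x)$ and $u\in B_y(c_y(x))$. By disjointness, each seed occurs in at most one pair. Suppose $x$ first differs from $u$ in mode $j$. Then $y$ is one of the at most $\eta D$ seeds in property 3, applied to the index $u_j$ and the children of $(u_1,\dots,u_{j-1})$. So there are at most $d\eta D$ pairs, and the first inequality follows.

We have $|\mathcal Y_y(c_y(x))-\mathcal W(x)|\le e_y(x)$. At least $D/2$ seeds have an error at least as large as that of the median. At least $D/4$ of these lie in $G(x)$. Hence
$$|\hat w(x)-\mathcal W(x)|\le\frac4D\sum_{y\in G(x)}e_y(x),$$
which gives the second inequality. ∎

*Proof of Theorem III.2.* Apply Lemmas III.4 and III.5 with $E=-\Phi\mathcal W$, so that all medians vanish. For every $\mathcal W$ and every $|S|\le2s$,
$$\|\mathcal W_S\|_1\le\tfrac1{18}\|\mathcal W\|_1+4\|\Phi\mathcal W\|.\tag{6}$$
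Take $\mathcal W=\mathcal X^\star-\mathcal X$, and let $S$ index the $s$ largest entries of $\mathcal X$. Then $\|\Phi\mathcal W\|\le2\rho$. Minimality of $\mathcal X^\star$ gives $\|\mathcal W_{S^c}\|_1\le\|\mathcal W_S\|_1+2\sigma_s(\mathcal X)$. Therefore
$$\|\mathcal W\|_1\le2\|\mathcal W_S\|_1+2\sigma_s(\mathcal X)\le\tfrac19\|\mathcal W\|_1+16\rho+2\sigma_s(\mathcal X).$$
Rearranging proves the theorem. ∎

### C. Mode-by-mode reconstruction in the presence of noise

Basis pursuit has $n^d$ unknowns. The following decoder uses the same measurements, but it searches only one mode at a time.

**Theorem III.6.** *Assume (3). There is a deterministic algorithm that, given $\mathcal Y=\Phi\mathcal X+E$ for arbitrary $\mathcal X$ and $E$, produces $s$-sparse tensors $\mathcal X^0=0,\mathcal X^1,\dots$ with*
$$\|\mathcal X-\mathcal X^t\|_1\le2^{-t}\|\mathcal X\|_1+6\sigma_s(\mathcal X)+72\|E\| .$$
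*Each pass takes $O(sn\log^dn)$ arithmetic operations and comparisons.*

One pass works on the residual data $\mathcal Y'=\mathcal Y-\Phi\mathcal X^t$ in four steps. The outer loop of estimating and pruning is that of sparse matching pursuit [19].

**Step 1 (values).** For each seed $y$, define $v_y$ on tuples of at most $d$ strings with total length at most $L$. On a $d$-tuple $\mathbf b$, let $v_y(\mathbf b)=|\mathcal Y'_y(\mathbf b)|$ if the total length is $L$, and let $v_y(\mathbf b)=0$ otherwise. On a shorter tuple, let
$$v_y(\mathbf b)=\max_{\mathcal F}\sum_{c\in\mathcal F}v_y(\mathbf b,c).\tag{7}$$
Here $\mathcal F$ ranges over sets of pairwise incomparable strings that keep the total length at most $L$. One upward pass through a binary tree computes each maximum.

**Step 2 (candidates).** Grow a tree whose nodes are sequences $((x_1,a_1),\dots,(x_j,a_j))$, starting from the empty sequence. Consider a node with $j<d$ and remaining length $L'=L-a_1-\dots-a_j$. The allowed levels are $0\le a\le L'$ if $j<d-1$, and only $a=L'$ if $j=d-1$. For each allowed $a$, give every $i\in[n]$ the score
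$$\operatorname{median}_y\,v_y\big(h_y^{a_1}(x_1),\dots,h_y^{a_j}(x_j),h_y^a(i)\big).$$
Keep as children the pairs $(i,a)$ with the $\min\{n,\lfloor\kappa2^a\rfloor\}$ highest scores.

**Step 3 (selection).** Each node of length $d$ specifies a point $x$ and its levels. It therefore has a median estimate $\hat w(x)$ computed from $\mathcal Y'$. Among the labeled sets made of such nodes, find a set $T$ that maximizes $\sum_{x\in T}|\hat w(x)|$. This is done from the leaves upward. At each node, choose at most one level for each child index, subject to (4). That is a multiple-choice knapsack problem with integer weights $2^{L'-a}$ and capacity at most $2^{L'}$.

**Step 4 (update).** Let $\mathcal Z$ equal $\hat w$ on $T$ and zero elsewhere. Obtain $\mathcal X^{t+1}$ by keeping the $s$ largest entries of $\mathcal X^t+\mathcal Z$.

*Proof of Theorem III.6.* Put $\mathcal W=\mathcal X-\mathcal X^t$, so that $\mathcal Y'=\Phi\mathcal W+E$. Let $\delta$ be as in Lemma III.5. Let $S$ be the union of the support of $\mathcal X^t$ and the positions of the $s$ largest entries of $\mathcal X$. Then $|S|\le2s$ and $\|\mathcal W_{S^c}\|_1\le\sigma_s(\mathcal X)$.

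Fix a labeling of $S$. Let $S'$ consist of the elements that, with their levels, survive Step 2. We first show that
$$\|\mathcal W_{S\setminus S'}\|_1\le6\delta .\tag{8}$$

By property 2 and (7), every stem $p$ of length less than $d$ satisfies
$$\sum_{i:\ y\in G_{(p,i)}}v_y(c_y(p,i))\le v_y(c_y(p)).\tag{9}$$
Also, $v_y(\emptyset)$ is a sum of terms $|\mathcal Y'_y(\mathbf b)|$ over distinct tuples with disjoint boxes. So the average of $v_y(\emptyset)$ over $y$ is at most $\|\mathcal W\|_1+\|E\|$. Define
$$\mu(p)=\frac1D\sum_{y\in G(p)}v_y(c_y(p)).$$
Iterating (9) gives, for each $j$,
$$\sum_{p\text{ of length }j}\mu(p)\le\|\mathcal W\|_1+\|E\|.\tag{10}$$

Call a stem $q=(p,i)$ *lost* if $p$ is in the candidate tree with its levels but $q$ is not. The sets $S_q$, over lost $q$, partition $S\setminus S'$. Fix a lost $q$, put $a=\lambda(q)$, and let $\tau_q$ be its score.

By (4), $\kappa2^a\ge1$. So $K=\lfloor\kappa2^a\rfloor\ge\kappa2^a/2$, and $K$ indices were kept with scores at least $\tau_q$. Each of them has value at least $\tau_q$ at $D/4$ or more seeds in $G(p)$. By (3), these account for at least $(1/4-\epsilon)DK\ge DK/8$ distinct pairs of a seed and a string of length $a$.

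All strings of length $a$ are pairwise incomparable. Hence (7) gives $\tau_qDK/8\le D\mu(p)$, and so
$$\tau_q\le\frac{16}{\kappa}\,2^{-a}\mu(p).$$
By (4) and (10),
$$\sum_{q\text{ lost}}\tau_q\le\frac{16d\theta}\kappa\big(\|\mathcal W\|_1+\|E\|\big)\le\frac\delta2,\tag{11}$$
where we used $\theta/\kappa=\eta/36$.

Next let $I$ be the set of seeds with $v_y(c_y(q))\le\tau_q$. Then $|I|\ge D/2$. For $y\in I$, iterating (9) gives
$$\sum_{x\in S_q:\ y\in G(x)}\big(|\mathcal W(x)|-e_y(x)\big)\le\tau_q .$$
Sum over $y\in I$ and use $|I\cap G(x)|\ge D/4$. This yields
$$\|\mathcal W_{S_q}\|_1\le4\tau_q+\frac4D\sum_{x\in S_q}\sum_{y\in G(x)}e_y(x).$$
Summing over lost $q$ and applying (5) and (11) proves (8).

The set $S'$ is a feasible choice in Step 3. Applying (5) to both $T$ and $S'$, and then (8), we get
$$\|\mathcal W_T\|_1\ge\|\mathcal W_{S'}\|_1-8\delta\ge\|\mathcal W_S\|_1-14\delta .$$
Therefore
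$$\|\mathcal W-\mathcal Z\|_1\le\|\mathcal W\|_1-\|\mathcal W_T\|_1+4\delta\le\sigma_s(\mathcal X)+18\delta .$$
Since $\sigma_s(\mathcal X^t+\mathcal Z)\le\sigma_s(\mathcal X)+\|\mathcal W-\mathcal Z\|_1$, Step 4 gives
$$\|\mathcal X-\mathcal X^{t+1}\|_1\le2\|\mathcal W-\mathcal Z\|_1+\sigma_s(\mathcal X)\le\tfrac12\|\mathcal X-\mathcal X^t\|_1+3\sigma_s(\mathcal X)+36\|E\|.$$
The error bound follows by induction.

It remains to count operations. The residual and Step 1 cost $O(D2^LL^{d-1})$. At most $2^{a_1+\dots+a_j}$ nodes have the levels $a_1,\dots,a_j$. So there are $O(2^LL^{d-2})$ nodes of length less than $d$, and scoring costs $O(nLD)$ at each. The leaf estimates cost $O(D2^LL^{d-1})$. A knapsack problem costs $O(nL2^{L'})$ by dynamic programming, for a total of $O(n2^LL^d)$. Finally, $2^L=O(s)$ and $L,D=O(\log n)$. ∎

### D. Compressible tensors in the Euclidean norm

Unstructured Gaussian matrices also satisfy the stronger $\ell_2/\ell_1$ guarantee [4]. A few mode-wise sketches achieve it at the cost of further logarithms. The proof follows isolation by noise reduction, as in [22], and performs the noise reduction with Smolyak's formula.

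**Theorem III.7.** *There is a design with $\operatorname{polylog}n$ sketches and $s\operatorname{polylog}n$ measurements such that, for every $\mathcal X$, noiseless basis pursuit satisfies*
$$\|\mathcal X-\mathcal X^\star\|_2\le3\sigma_s(\mathcal X)/\sqrt s .$$

*Proof.* By Hoeffding's inequality, for each $a\ge1$ there is a sign matrix $F^a$ with $n$ columns and $q_a=O(4^a\log n)$ rows such that $K^a=(F^a)^\top F^a/q_a$ has off-diagonal entries at most $2^{-a}$ in absolute value. Let $F^0$ be one row of ones and let $K^0=(F^0)^\top F^0$.

Put $J^0=K^0$ and $J^a=K^a-K^{a-1}$. The entries of $J^a$ are bounded by $3\cdot2^{-a}$, and $\sum_aJ^a$ is the identity. Hence the kernel
$$\Gamma_A(x,u)=\sum_{a_1+\dots+a_d\le A}\ \prod_jJ^{a_j}(x_j,u_j)$$
equals 1 for $u=x$. For $u\ne x$ it is bounded in absolute value by $\xi_A=C(A+1)^{d-1}2^{-A}$.

Choose a power of two $s'=O(s\log s)$ with $s'\ge s(1+\log s')$. For each power of two $k\le s'$, let $A$ be least with $\xi_A\le\sqrt{k/s'}$. Then $4^A\le(s'/k)\operatorname{polylog}n$.

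Take the hashed design for sparsity $k$. For each of its sketches and each $(a_1,\dots,a_d)$ with sum at most $A$, form a new sketch. Its $j$th factor has as rows all entrywise products of a row of $H_y^{\ell_j}$ and a row of $F^{a_j}$. Use all these sketches, together with $\Phi$. Their number and total size are as stated.

Let $\mathcal W$ be in the kernel, and let $S$ be a labeled set of at most $k$ points in the design for sparsity $k$. For $x\in S$, the sum
$$\sum_{u\in B_y(c_y(x))}\Gamma_A(x,u)\mathcal W(u)$$
is a linear combination of measurements, so it vanishes. Thus $|\mathcal W(x)|\le\xi_Ae_y(x)$, with $E=0$. By (5), $\|\mathcal W_S\|_1\le\sqrt{k/s'}\,\|\mathcal W\|_1$.

The $k$th largest entry of $|\mathcal W|$ is therefore at most $\|\mathcal W\|_1/\sqrt{ks'}$. Summing over dyadic blocks up to $s'$, and bounding the remaining entries by $\|\mathcal W\|_1/s'$, gives
$$\|\mathcal W\|_2^2\le\frac{1+\log s'}{s'}\|\mathcal W\|_1^2\le\frac{\|\mathcal W\|_1^2}s .$$
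Apply this to $\mathcal W=\mathcal X^\star-\mathcal X$. The proof of Theorem III.2 still gives $\|\mathcal W\|_1\le3\sigma_s(\mathcal X)$. ∎

## IV. Optimal Number of Measurements

Fix $C_0\ge3$. Let $M(R)$ be the least number of measurements in an $(s,C_0)$-stable design with at most $R$ sketches. The factors are arbitrary real matrices, and the decoder is unrestricted.

Call $q^1,\dots,q^R\in[0,1]^d$ a *cover* if every probability vector is coordinatewise at most some $q^r$. Define
$$\alpha_d(R)=\min_{\text{covers}}\ \max_r|q^r| .$$
The minimum exists by compactness.

**Theorem IV.1.** *Fix $d\ge2$, $C_0\ge3$ and $0<\beta<1$, and let $s$ be sufficiently large in terms of these. All constants may depend on them.*

*(a) If $s\le n^{d(1-\beta)}$, then for every $R\ge1$,*
$$M(R)\ge c\,s\,\max\Big\{\frac{P^d}{R^{d-1}},\ \Big(\frac{\log s}{\log2R}\Big)^{d-1}\Big\}.$$
*Moreover, $M(R)=\Theta(sP^d/R^{d-1})$ for $(\log s)^{d-1}\le R\le P$.*

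*(b) If $s\le n^{1-\beta}$ and $R$ is fixed, then $M(R)=\Theta(s^{\alpha_d(R)}\log^dn)$, with constants also depending on $R$. Here $\alpha_d(1)=d$, $\alpha_2(R)=1+1/R$, and*
$$1+R^{-1/(d-1)}\le\alpha_d(R)\le1+\frac{d-1}{\lfloor R^{1/(d-1)}\rfloor}.$$

Part (a) shows that the design of Theorems III.2 and III.6 is optimal, up to a constant, among all stable designs with $O(P)$ sketches. Part (b) shows that the count in [6] is optimal for one sketch. For matrices, a second sketch already lowers $s^2$ to $s^{3/2}$.

### A. Upper bounds

Let $t\ge1$ be an integer. Divide each of the first $d-1$ coordinates into $t$ intervals of length $1/t$. Consider a cell with lower corner $(b_1,\dots,b_{d-1})$ and $\sum_jb_j\le1$. Its probability vectors are dominated by
$$\Big(b_1+\tfrac1t,\ \dots,\ b_{d-1}+\tfrac1t,\ 1-\sum_jb_j\Big).$$
This gives a cover with at most $t^{d-1}$ members, each of sum $1+(d-1)/t$.

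Conversely, the vectors of sum 1 dominated by $q$ form a reflected copy of the probability simplex, scaled by $|q|-1$. Comparing volumes gives $R(\alpha_d(R)-1)^{d-1}\ge1$. These two bounds imply the stated values of $\alpha_2(R)$. The value $\alpha_d(1)=d$ follows by considering the vertices of the simplex.

Now take any cover with $Q$ members, each of sum at most $\alpha$. Split the seeds into $g\le D$ groups of size at most $\lceil D/g\rceil$. For each member $q$ and each group, form one sketch. Its $j$th factor stacks the matrices $H_y^{\lceil Lq_j\rceil}$ over the seeds in the group.

Every $\ell$ with $|\ell|=L$ is dominated by $Lq$ for some $q$. Coarser cells are unions of finer ones. So these sketches determine $\Phi\mathcal X$, and Theorem III.2 makes the design $(s,3)$-stable. Therefore
$$M(gQ)\le gQ\,\lceil D/g\rceil^d\,2^{\alpha L+d}.\tag{12}$$

For part (b), take $g=1$ and an optimal cover. For part (a), take the grid cover with $t=\lfloor\log s\rfloor$, so that $2^{\alpha L}=O(s)$. Put $g=\min\{D,\lfloor R/t^{d-1}\rfloor\}$. In the stated range, $g=\Theta(R/\log^{d-1}s)$, and (12) gives $O(sP^d/R^{d-1})$.

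### B. Lower bounds

We need the standard volume argument for a single mode [23], [24].

**Lemma IV.2.** *Let $0<\gamma<1$ and $1\le k<n$. Let $U$ have $n$ columns and $m\ge0$ rows, with*
$$m\ln(3+2/\gamma)<\frac k2\ln\frac n{4k}.$$
*Then some $w\in\ker U$ satisfies $\sigma_{2k}(w)<\gamma\|w\|_1$.*

*Proof.* Suppose not. For $2k$-sparse $v$ and $w\in\ker U$, we have $\|v-w\|_1\ge\sigma_{2k}(w)\ge\gamma\|w\|_1$. Hence $\|v\|_1\le(1+1/\gamma)\|v-w\|_1$.

There are at least $(n/4k)^{k/2}$ subsets of $[n]$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements [4, Lemma 10.12]. Their indicator vectors, divided by $k$, are $\gamma/(1+\gamma)$-separated in the unit ball of $\ell_1^n/\ker U$. That space has dimension at most $m$. By comparison of volumes, there are at most $(3+2/\gamma)^m$ such points, a contradiction. ∎

Consider an $(s,C_0)$-stable design with at most $R$ sketches. Let sketch $r$ have shape $(m_1^r,\dots,m_d^r)$ and size $V_r=\prod_jm_j^r$. Put $M=\sum_rV_r$.

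**Lemma IV.3.** *Let $n$ be sufficiently large. If positive integers $k_j\le n^{1-\beta^2}$ satisfy $2^d\prod_jk_j\le s$, then*
$$\sum_r\min_j\frac{m_j^r}{k_j}\ge c\log n.\tag{13}$$

*Proof.* Assign each sketch to a mode attaining its minimum. For each $j$, stack the $j$th factors of the sketches assigned to $j$. If (13) fails, this stack has fewer than $ck_j\log n$ rows.

For small $c$, Lemma IV.2 with $\gamma=1/(dC_0)$ gives a vector $w_j$ in the kernel of the stack with $\sigma_{2k_j}(w_j)<\gamma\|w_j\|_1$. Every sketch annihilates the outer product $\mathcal W=w_1\circ\dots\circ w_d$.

Keep the product of the sets of the $2k_j$ largest coordinates. It has at most $s$ points, so
$$\sigma_s(\mathcal W)<d\gamma\|\mathcal W\|_1=\|\mathcal W\|_1/C_0.$$
But (2) forces $\Delta(0)=0$, and hence $\|\mathcal W\|_1\le C_0\sigma_s(\mathcal W)$. This is a contradiction. ∎

*Lower bounds in Theorem IV.1(a).* Put $t=\lfloor\log s\rfloor-d$. Let $\Lambda$ be the set of nonnegative integer vectors $\ell$ with $|\ell|=t$ and $\ell_j\le(1+\beta)t/d$ for all $j$. For large $s$, we have $|\Lambda|\ge c\log^{d-1}s$. Also $2^{\ell_j}\le n^{1-\beta^2}$, so (13) applies with $k_j=2^{\ell_j}$.

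Fix a sketch of size $V$, and write its dimensions as $m_j=2^{\mu_j}$. Put
$$z_j=\mu_j-\ell_j-\tfrac1d\log(V/2^t).$$
The $z_j$ sum to zero, so $\min_jz_j\le-\|z\|_1/(2d)$. Therefore
$$\sum_{\ell\in\Lambda}\min_j\frac{m_j}{2^{\ell_j}}\le\Big(\frac V{2^t}\Big)^{1/d}\sum_{\ell\in\mathbb Z^d}2^{-\|z\|_1/(2d)}\le C\Big(\frac Vs\Big)^{1/d}.$$
Sum (13) over $\Lambda$ and apply Hölder's inequality:
$$cP\le\sum_r(V_r/s)^{1/d}\le R^{1-1/d}(M/s)^{1/d}.$$
This gives $M\ge c\,sP^d/R^{d-1}$.

For the second bound, note that the design is injective on the tensors supported in the box $\prod_j[2^{\ell_j}]$. Counting ranks gives
$$\sum_r\prod_j\min\{1,m_j^r2^{-\ell_j}\}\ge1\qquad(\ell\in\Lambda).$$
The terms smaller than $1/(2R)$ contribute less than $1/2$ in total.

A sketch of size $V=2^tv$ contributes at most $\min\{1,v\}$ for each $\ell$. It can contribute $1/(2R)$ or more only if $\ell_j\le\mu_j+\log2R$ for all $j$. At most $(1+\max\{0,\log v\}+d\log2R)^{d-1}$ vectors in $\Lambda$ have this property. Such terms therefore add up to at most $Cv(\log2R)^{d-1}$.

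Summing over the sketches gives $|\Lambda|/2\le C(M/s)(\log2R)^{d-1}$, as required. ∎

*Lower bound in Theorem IV.1(b).* Put $u=s/2^d$. For a probability vector $p$, apply (13) with $k_j=\lfloor u^{p_j}\rfloor$. Some sketch then satisfies
$$m_j^r\ge c'u^{p_j}\log n\quad\text{for all }j,$$
where $c'$ depends on $R$ but not on $p$.

For each sketch obtained in this way, set
$$q_j^r=\min\Big\{1,\ \log_u\frac{m_j^r}{c'\log n}\Big\}.$$
These vectors form a cover, so one of them has $|q^r|\ge\alpha_d(R)$. That sketch has size at least $(c'\log n)^du^{\alpha_d(R)}$. ∎

## V. Conclusion

The exponent $d$ in the sample complexity of GTCS is the cost of using one sketch. For every fixed order, polylogarithmically many sketches give uniform, stable recovery from a nearly linear number of measurements. In the range of Theorem IV.1(a), decoding mode by mode costs only a constant factor in measurements, compared with any decoder and any design having as many sketches.

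Several questions remain. The order of $M(R)$ is not determined up to constants when $R$ grows more slowly than $(\log s)^{d-1}$, or when $R$ is much larger than $P$. We do not prove uniform stability for Gaussian factors, and we do not construct the functions in (3) explicitly. The constants grow like $d^{O(d)}$ and have not been optimized, so we make no claim about performance at practical sizes.
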